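# Fubini and Minimax Theorems for Separately Semicontinuous Functions

Claude

*Autonomous unpublished manuscript*

*Consider a function on a finite product of Hausdorff spaces carrying Radon probabilities. Suppose that, in each variable separately, it is upper semicontinuous, or lower semicontinuous, or (if the factor is metrizable) of the first Baire class. Such a function need not be measurable. We prove that it agrees with a measurable function outside a set which is null in every order of integration, so that the Fubini–Tonelli theorem applies to it. Minimax theorems and consistency criteria for inequality systems follow, for bounded functions with the usual semicontinuity on one compact factor.*

Pomerol [15, Sect. IV] convexifies an inequality system $f(x,y)\leqslant 0$ $(x\in C)$, with unknown $y\in D$, by putting Radon measures on the index set $C$. In his Remark 4.6 he observes that, for discontinuous $f$, the same operation on $D$ runs into the measurability hypothesis of Fubini's theorem, and he leaves this question for a separate study.

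Two cases are understood. Separately continuous functions were treated by Glicksberg [10] and Johnson [11], and in any finite number of variables by Fremlin [7]. Functions of two variables which are semicontinuous in opposite senses were treated by Mertens [13]. In both cases the function is measurable for the Radon product measure. When two variables share the same sense of semicontinuity, as must happen with three semicontinuous variables, measurability fails already on the unit square.

We show that Fubini's theorem holds nevertheless, for every combination of senses and every finite number of variables. The result is stated in Section I. Its main ingredient is that integration in one variable preserves semicontinuity in the others on compact spaces, metrizable or not (Sections II and III). The proof is completed in Section IV. Sections V and VI deal with minimax theorems and inequality systems, and the last section shows the limits of the assumptions. No set-theoretic axiom beyond ZFC is used, except in Example 7.2.

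## I. Admissible Functions and Nil Sets

All topological spaces are nonempty and Hausdorff. We write $\mathfrak N(X)$ for the set of Radon probabilities on $X$, that is, Borel probabilities which are inner regular with respect to compact sets. If $X$ is compact, $\mathfrak N(X)$ is convex and weak\*-compact, and it is metrizable when $X$ is.

We distinguish three *types* of functions $h:X\to[-\infty,+\infty]$:

(u) $h$ is upper semicontinuous (u.s.c.);

(l) $h$ is lower semicontinuous (l.s.c.);

(b) $X$ is metrizable and $h$ is of the first Baire class, i.e., the pointwise limit of a sequence of continuous functions.

All these functions are Borel. Each type is preserved by restriction, by composition with a continuous nondecreasing map and, for bounded functions, by positive linear combinations.

**DEFINITION 1.1.** A function $f:X_1\times\dots\times X_n\to[-\infty,+\infty]$ is *admissible* if for each $i$ there is a type shared by all the functions $x_i\mapsto f(x_1,\dots,x_n)$ obtained by fixing the other variables. The type may depend on $i$.

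Let $\mu_i\in\mathfrak N(X_i)$, and let $\mathfrak B$ be the product of the Borel $\sigma$-algebras. A subset $N$ of the product is *nil* if, for every ordering $i_1,\dots,i_n$ of the indices,

$$\text{for almost all }x_{i_1},\ \dots,\ \text{for almost all }x_{i_n},\qquad (x_1,\dots,x_n)\notin N.$$

The nil sets form a $\sigma$-ideal, and a member of $\mathfrak B$ is nil exactly when its product measure is zero. Hence the sets $W\triangle N$, with $W\in\mathfrak B$ and $N$ nil, form a $\sigma$-algebra $\Lambda$, and

$$\pi(W\triangle N)=(\mu_1\otimes\dots\otimes\mu_n)(W)$$

defines a complete probability on it. The adjunction of nil sets goes back to Bledsoe and Morse [2].

A function is $\Lambda$-measurable if and only if it agrees with a $\mathfrak B$-measurable function outside a nil set. If it is also nonnegative or bounded, all its iterated integrals exist and equal its $\pi$-integral. As usual, the inner integrals are then defined almost everywhere and are measurable for the completed measures.

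**THEOREM 1.2.** *Let $X_1,\dots,X_n$ be Hausdorff spaces and $\mu_i\in\mathfrak N(X_i)$. Every admissible function on $X_1\times\dots\times X_n$ is $\Lambda$-measurable. In particular, if it is nonnegative or bounded, its $n!$ iterated integrals exist and are equal.*

The sets whose sections in each single variable are all open form the *cross topology* of the product. Their characteristic functions are admissible, whence:

**COROLLARY 1.3.** *For Radon probabilities, the Fubini–Tonelli theorem holds for every nonnegative function which is Borel for the cross topology.*

A map $\Phi$ from a space $Y$ into a metric space is *fragmented* if, for every nonempty $Q\subset Y$ and every $\varepsilon>0$, some open set $V$ meets $Q$ and satisfies $\operatorname{diam}\Phi(V\cap Q)\leqslant\varepsilon$. We shall use three classical facts.

(F1) A bounded function on a compact metric space is of the first Baire class if and only if it is fragmented (Baire; see [12, Sect. 24]).

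(F2) If $X$ is compact and $h$ is bounded and of one of the three types, then $\mu\mapsto\int h\,d\mu$ has the same type on $\mathfrak N(X)$.

(F3) If $X$ is compact and $G$ is a bounded affine function of one of the three types on $\mathfrak N(X)$, then $G(\mu)=\int G(\delta_x)\,d\mu(x)$ for every $\mu\in\mathfrak N(X)$.

Fact (F2) follows by approximating $h$ by continuous functions. Fact (F3) is the barycentric formula, due to Choquet for type (b); see [1, Chap. I, Sects. 1 and 2].

## II. Limits along an Ultrafilter

On a nonmetrizable compact space a sequence may have no convergent subsequence, and Fatou's lemma fails for limits along ultrafilters. The following lemma will replace it.

**LEMMA 2.1.** *Let $\mu\in\mathfrak N(X)$, let $p\geqslant2$, and let $\xi_n:X\to\mathbb Z/p\mathbb Z$ $(n\geqslant1)$ be independent, uniformly distributed Borel maps. For every nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$, the set $\{x:\lim_{\mathcal U}\xi_n(x)=0\}$ meets every Borel set of positive measure.*

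*Proof.* The map $\varphi=(\xi_n)$ sends $\mu$ to the Haar measure $\lambda$ of $(\mathbb Z/p\mathbb Z)^{\mathbb N}$. By Lusin's theorem, a Borel set of positive measure contains a compact set $L$ of positive measure on which $\varphi$ is continuous. Then $\varphi(L)$ is compact and $\lambda(\varphi(L))\geqslant\mu(L)>0$.

Let $Z$ be the set of sequences which differ from a member of $\varphi(L)$ in finitely many places. It is a $\sigma$-compact tail set, so $\lambda(Z)=1$ by the zero–one law. Put $e=(1,1,\dots)$. By translation invariance there is a $z$ such that $z+je\in Z$ for all $j\in\mathbb Z/p\mathbb Z$. For $j=-\lim_{\mathcal U}z_n$, the sequence $z+je$ has limit $0$ along $\mathcal U$. Finitely many changes do not affect this limit, so $\lim_{\mathcal U}\xi_n(x)=0$ for some $x\in L$. Q.E.D.

*Remark 2.2.* This is a form of Sierpiński's argument for the nonmeasurability of ultrafilters [18]. The idea of transferring that argument to an arbitrary Radon measure comes from Fremlin's work on pointwise compact sets [7].

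## III. Integrals Depending on a Parameter

We write $f_y$ for $f(\cdot,y)$.

**THEOREM 3.1.** *Let $\mu\in\mathfrak N(X)$, let $Y$ be compact, and let $f$ be a bounded function on $X\times Y$ such that each $f_y$ has one of the three types. If $f(x,\cdot)$ is u.s.c. (resp. l.s.c.) for every $x$, then $F(y)=\int f(x,y)\,d\mu(x)$ is u.s.c. (resp. l.s.c.) on $Y$.*

*Proof.* After an affine change of the values, we may assume that $0\leqslant f\leqslant1$ and that every $f(x,\cdot)$ is u.s.c. Suppose that a net $(z_i)$ converges to $y_0$ while $F(z_i)\geqslant c>F(y_0)$. Passing to a subnet, we may assume that $f_{z_i}$ converges weakly in $L^2(\mu)$ to a Borel function $g$.

Since $\int g\,d\mu>\int f_{y_0}\,d\mu$, there are numbers $0<a<b$, an integer $p\geqslant2$ and a compact set $S$ of positive measure such that

$$f_{y_0}<a\quad\text{and}\quad g>b+1/p\qquad\text{on }S.$$

Replace $S$ by the support of the restriction of $\mu$ to $S$. Then every nonempty relatively open subset of $S$ has positive measure. We have the following property.

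$(*)$ *Given a neighborhood $U$ of $y_0$ and finitely many Borel sets $B\subset S$ of positive measure, there is a $y\in U$ such that $\mu(B\cap\{f_y>b\})>\mu(B)/p$ for each of them.*

Indeed, for all sufficiently large $i$,

$$(b+1/p)\,\mu(B)<\int_Bf_{z_i}\,d\mu\leqslant b\,\mu(B)+\mu(B\cap\{f_{z_i}>b\}).$$

No point $x\in S$ has positive mass, for otherwise $(*)$ would fail with $B=\{x\}$ and $U=\{y:f(x,y)<a\}$. Being Radon, $\mu$ is therefore atomless on $S$.

Fix a sequence $(t_n)$ in $S$, dense in $S$ if $X$ is metrizable. Starting from $T_0=\varnothing$ and $U_0=Y$, make the following choices for $n=1,2,\dots$.

1. Take a finite set $T_n\subset S$ containing $T_{n-1}$, the point $t_n$, and a point of each nonempty intersection of some of the previously chosen sets $L_1,\dots,L_{n-1}$.

2. Take an open neighborhood $U_n$ of $y_0$ such that
$$\overline{U_n}\subset U_{n-1}\cap\{y:f(t,y)<a\text{ for all }t\in T_n\}.$$

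3. The level sets of $(\xi_1,\dots,\xi_{n-1})$ divide $S$ into $p^{n-1}$ cells of equal measure; for $n=1$ the only cell is $S$. Apply $(*)$ to $U_n$ and these cells to obtain $y_n\in U_n$.

4. Split each cell into $p$ Borel parts of equal measure, labeled by $\mathbb Z/p\mathbb Z$, so that the part labeled $0$ lies in $\{f_{y_n}>b\}$. Let $\xi_n(x)$ be the label of the part containing $x$.

5. Take a compact set $L_n\subset\{\xi_n=0\}$ with $\mu(L_n)\geqslant\mu(S)/(2p)$.

The $\xi_n$ are independent and uniformly distributed for the normalized restriction of $\mu$ to $S$. Put $T=\bigcup_nT_n$.

Since $\mu(\limsup L_n)>0$, there is an infinite set $I\subset\mathbb N$ such that $\bigcap_{n\in I}L_n\neq\varnothing$. By the first choice, every finite intersection of the $L_n$, $n\in I$, meets $T$. Compactness gives a point

$$\bar x\in\overline T\cap\bigcap_{n\in I}L_n.$$

Let $\mathcal U$ be a nonprincipal ultrafilter containing $I$, and let $\bar y=\lim_{\mathcal U}y_n$. As $\bar y$ belongs to every $\overline{U_n}$,

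$$f(t,\bar y)<a\qquad\text{for all }t\in T.\tag{1}$$

If $\lim_{\mathcal U}\xi_n(x)=0$, the closed set $\{y:f(x,y)\geqslant b\}$ contains $y_n$ for a set of indices belonging to $\mathcal U$, and so it contains $\bar y$. This applies to $\bar x$. By Lemma 2.1, it also shows that the Borel set $\{x\in S:f(x,\bar y)<b\}$ is null. Consequently

$$\{x\in S:f(x,\bar y)\geqslant b\}\ \text{ is dense in }S\text{ and contains }\bar x.\tag{2}$$

We now examine the type of $f_{\bar y}$.

- If it is u.s.c., (2) gives $f_{\bar y}\geqslant b$ on all of $S$, contrary to (1).
- If it is l.s.c., (1) gives $f_{\bar y}\leqslant a$ on $\overline T$, hence at $\bar x$, contrary to (2).
- If it has type (b), then $T$ is dense in $S$. By (1) and (2), $f_{\bar y}$ oscillates by at least $b-a$ on every nonempty relatively open subset of $S$, contrary to (F1).

Each case is impossible. Q.E.D.

When the dependence on the parameter is of type (b), measurability in the other variable suffices.

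**THEOREM 3.2.** *Let $(\Omega,\Sigma,P)$ be a probability space, $Y$ a compact metric space, and $f:\Omega\times Y\to[0,1]$. Assume that each $f_y$ is measurable and that each $f(x,\cdot)$ is of the first Baire class. Then the map $\Phi:y\mapsto f_y$ from $Y$ into $L^1(P)$ is fragmented and has separable range, and $y\mapsto\int f_y\,dP$ is of the first Baire class.*

*Proof.* Fix a countable base $\mathcal V$ of $Y$, a nonempty set $Q\subset Y$ and $\varepsilon>0$. We seek an open set $V$ meeting $Q$ with $\operatorname{diam}\Phi(V\cap Q)\leqslant4\varepsilon$. If there were none, choosing two witnessing points in each basic set meeting $Q$ would give a countable set with the same defect. So we may assume that $Q$ is countable.

We choose $A_\alpha\in\Sigma$, $V_\alpha\in\mathcal V$ and $r_\alpha\in[0,1]$ by recursion on the countable ordinals. At stage $\alpha$ put

$$W_\alpha(y)=\bigcup\{A_\beta:\beta<\alpha,\ y\in V_\beta\},\qquad u_\alpha(y)=P(W_\alpha(y)),$$

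$$Q_\alpha(x)=\{q\in Q:x\notin W_\alpha(q)\}.$$

If $Q_\alpha(x)$ is empty for almost all $x$, we stop. Otherwise, for $V\in\mathcal V$ and rational $r\in[0,1]$, consider

$$A(V,r)=\{x:\ V\cap Q_\alpha(x)\neq\varnothing,\ \ |f(x,q)-r|\leqslant\varepsilon\text{ for all }q\in V\cap Q_\alpha(x)\}.$$

These sets are measurable because $Q$ and $\alpha$ are countable. By (F1) they cover $\{x:Q_\alpha(x)\neq\varnothing\}$. We choose $V_\alpha$ and $r_\alpha$ so that $A_\alpha=A(V_\alpha,r_\alpha)$ has positive measure.

Then $u_{\alpha+1}(q)>u_\alpha(q)$ for some $q\in Q$. For a fixed $q$ this can happen only countably often, since $u_\alpha(q)$ is nondecreasing in $\alpha$. The construction therefore stops at a countable ordinal $\gamma$.

Let $\rho(x,y)$ be the least $\alpha<\gamma$ such that $(x,y)\in A_\alpha\times V_\alpha$, and let $\rho(x,y)=\gamma$ if there is none. For every $q\in Q$ and almost all $x$,

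$$\rho(x,q)<\gamma\qquad\text{and}\qquad|f(x,q)-r_{\rho(x,q)}|\leqslant\varepsilon.\tag{3}$$

The $V_\beta$ are open, so dominated convergence gives $P(W_\alpha(z)\setminus W_\alpha(y))\to0$ as $y\to z$, for every $z\in Y$. In particular each $u_\alpha$ is l.s.c. By Baire's category theorem, the restrictions to $\overline Q$ of the $u_\alpha$, $\alpha\leqslant\gamma$, have a common point of continuity $z$. For this point,

$$P(W_\alpha(y)\triangle W_\alpha(z))\to0\qquad\text{as }y\to z\text{ in }\overline Q,\quad\text{for every }\alpha\leqslant\gamma.$$

The set $\{\rho(\cdot,y)=\alpha\}$ is $W_{\alpha+1}(y)\setminus W_\alpha(y)$ if $\alpha<\gamma$, and $\Omega\setminus W_\gamma(y)$ if $\alpha=\gamma$. Hence $P\{\rho(\cdot,z)=\alpha,\ \rho(\cdot,y)\neq\alpha\}\to0$ for each $\alpha$. These terms are dominated by the summable family $P\{\rho(\cdot,z)=\alpha\}$. Thus $z$ has an open neighborhood $V$ such that

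$$P\{\rho(\cdot,q)\neq\rho(\cdot,z)\}\leqslant\varepsilon\qquad\text{for all }q\in V\cap Q.$$

With (3), this gives $\|f_q-f_{q'}\|_1\leqslant4\varepsilon$ for $q,q'\in V\cap Q$. So $\Phi$ is fragmented, and the assertion about the integral follows from (F1).

For separability, fix $\varepsilon>0$. Let $O$ be the union of the basic sets whose image under $\Phi$ can be covered by countably many sets of diameter at most $\varepsilon$. Then $\Phi(O)$ has such a cover too. If $O\neq Y$, fragmentation applied to $Y\setminus O$ produces another such basic set, not contained in $O$. Hence $O=Y$ for every $\varepsilon$. Q.E.D.

Recall that a *$k$-space* is a space in which a set is closed as soon as it meets every compact set in a closed set.

**COROLLARY 3.3.** *Let $f:C\times D\to[0,+\infty]$ be admissible, with every $f(x,\cdot)$ l.s.c., and let $\mu\in\mathfrak N(C)$. Then $y\mapsto\int f(x,y)\,d\mu(x)$ is l.s.c. on $D$ in each of the following cases:*

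(i) *$D$ is a $k$-space;*

(ii) *$D$ is a weak\*-closed convex subset of a dual Banach space, with the weak\* topology, and every $f(x,\cdot)$ is convex.*

*Proof.* Apply Theorem 3.1 to $\min(f,k)$ and let $k\to\infty$. The sublevel sets of the integral meet every compact set in a closed set. This proves (i), and (ii) follows from the Krein–Šmulian theorem. Q.E.D.

*Remark 3.4.* Lemma 4.7 of [15] obtains this semicontinuity, under its own boundedness assumptions, for a parameter in a normed space, where sequences suffice. For separately continuous $f$, Theorem 3.1 is in [10]. Some assumption on $D$ is needed in Corollary 3.3. Indeed, evaluation is separately continuous on $[0,1]\times D$ when $D$ is the set of continuous maps $[0,1]\to[0,1]$ with the pointwise topology, but the Lebesgue integral is not l.s.c. on $D$.

## IV. The Fubini Theorem

In this section a bounded function is called *commuting* if it has the following two properties. First, in every order of integration, each successive integrand is Borel in the variable being integrated, for all values of the remaining variables. Second, all orders give the same result. The commuting functions form a vector space which is closed under bounded pointwise limits of sequences.

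**PROPOSITION 4.1.** *Let $X_1,\dots,X_n$ be compact, $\mu_i\in\mathfrak N(X_i)$, and let $f$ be bounded and admissible. Integration in one variable yields an admissible function of the others, with the same types. Moreover $f$ is commuting.*

*Proof.* The first assertion follows from Theorems 3.1 and 3.2 by fixing all the variables but two. Every permutation is a product of adjacent transpositions, so it remains to prove the equality of the iterated integrals for a function $f(x,y)$ on $X\times Y$.

Consider, on the compact space $\mathfrak N(X)\times Y$,

$$F(\mu,y)=\int f(x,y)\,d\mu(x).$$

By (F2), $F$ has in $\mu$ the type that $f$ has in $x$. By the first assertion, it has in $y$ the same type as $f$. Thus $F$ is itself admissible, and the first assertion applies to it.

It follows that, for $\nu\in\mathfrak N(Y)$, the bounded affine function $G(\mu)=\int F(\mu,y)\,d\nu(y)$ has one of the three types on $\mathfrak N(X)$. By (F3),

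$$\int\!\!\int f(x,y)\,d\mu(x)\,d\nu(y)=G(\mu)=\int G(\delta_x)\,d\mu(x)=\int\!\!\int f(x,y)\,d\nu(y)\,d\mu(x).$$

Q.E.D.

*Proof of Theorem 1.2.* Composing with an increasing homeomorphism, we may assume that $0\leqslant f\leqslant1$. Countably many products of compact sets cover the whole product up to a null set, so we may also assume that the $X_i$ are compact.

We argue by induction on $n$, the case $n=1$ being clear. Let $(\Omega,\Lambda',\pi')$ be the probability space constructed in Section I from $X_2,\dots,X_n$. By the induction hypothesis, $f(x,\cdot)$ is $\Lambda'$-measurable for every $x\in X_1$. It defines an element

$$\Phi(x)\in H=L^2(\pi')=L^2(\mu_2\otimes\dots\otimes\mu_n).$$

Let $R\subset\Omega$ be a product of Borel sets. Apply Proposition 4.1 to the restrictions of the $\mu_i$ to these sets, which are multiples of Radon probabilities. It shows that $x\mapsto\langle\Phi(x),1_R\rangle$ has the type that $f$ has in its first variable. The $1_R$ span a dense subspace of $H$, so $\Phi$ is scalarly measurable.

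We claim that $\Phi$ is separably valued outside a $\mu_1$-null set. If the first variable has type (b), this follows from Theorem 3.2, since the $L^1$ and $L^2$ topologies agree on functions with values in $[0,1]$.

Suppose that it has type (u) or (l). Both $f$ and $f^2$ are admissible, so $\langle\Phi(x),1\rangle$ and $\|\Phi(x)\|^2$ are Borel functions of $x$. By Lusin's theorem they are continuous on a compact set $L$ of measure arbitrarily close to $1$. The set $\Omega\setminus R$ is a finite disjoint union of products of Borel sets. Hence $\langle\Phi(x),1_R\rangle$ and $\langle\Phi(x),1_{\Omega\setminus R}\rangle$ are semicontinuous in the same sense. Their sum is continuous on $L$, so each of them is. Thus $\Phi|_L$ is weakly continuous and has continuous norm. It is therefore norm continuous, and $\Phi(L)$ is compact. This proves the claim.

By Pettis' measurability theorem [4, Chap. II], $\Phi$ belongs to $L^2(\mu_1;H)=L^2(\mu_1\otimes\dots\otimes\mu_n)$. So there is a $\mathfrak B$-measurable function $g$, with values in $[0,1]$, such that

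$$f(x,\cdot)=g(x,\cdot)\quad\pi'\text{-almost everywhere, for }\mu_1\text{-almost all }x.\tag{4}$$

It remains to treat the orders of integration in which the first variable is not outermost. By Proposition 4.1, again applied to restricted measures, $fh$ is commuting when $h$ is the characteristic function of a product of Borel sets. By the monotone class theorem this extends to every bounded $\mathfrak B$-measurable $h$. Hence

$$(f-g)^2=f^2-2fg+g^2$$

is commuting. By (4) one of its iterated integrals vanishes, so they all vanish. This says that $\{f\neq g\}$ is nil. Q.E.D.

*Remark 4.2.* No novelty is claimed for separately continuous functions [7, 10, 11], or for two variables of types (u) and (l) [13]. The passage to $\mathfrak N(X)$ in Proposition 4.1 follows the pattern of the separately continuous case. For sections of the first Baire class under a joint measurability assumption, see Bourgain [3]. An early interchange theorem without joint measurability, for Riemann integrable sections, is that of Lichtenstein and Fichtenholz; see [6].

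## V. Convexification on Both Sides

Let $f$ be bounded and admissible on $C\times D$. For $\mu\in\mathfrak N(C)$ and $\nu\in\mathfrak N(D)$, Theorem 1.2 allows us to define $K(\mu,\nu)$ as either iterated integral. Identifying points with Dirac measures, we have

$$K(\mu,\nu)=\int_DK(\mu,y)\,d\nu(y)=\int_CK(x,\nu)\,d\mu(x).\tag{5}$$

We denote by $\mathfrak N_0$ the probabilities with finite support.

**THEOREM 5.1.** *Let $C$ be compact, and let $f$ be bounded and admissible on $C\times D$, with every $f(\cdot,y)$ u.s.c. Then*

$$\max_{\mu\in\mathfrak N(C)}\ \inf_{\nu\in\mathfrak N(D)}K(\mu,\nu)=\inf_{\nu\in\mathfrak N(D)}\ \max_{\mu\in\mathfrak N(C)}K(\mu,\nu)=\inf_{\nu\in\mathfrak N_0(D)}\ \max_{x\in C}K(x,\nu).\tag{6}$$

*Proof.* By (5), $\inf_\nu K(\mu,\nu)=\inf_yK(\mu,y)$, whether $\nu$ ranges over $\mathfrak N(D)$ or over $\mathfrak N_0(D)$. Likewise $\sup_\mu K(\mu,\nu)=\sup_xK(x,\nu)$, and this supremum is attained because $K(\cdot,\nu)$ is u.s.c. on $C$ (Theorem 3.1).

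On $\mathfrak N(C)\times\mathfrak N_0(D)$, the function $K$ is affine in each variable and u.s.c. in the first, which ranges over a compact convex set. For such a function Ky Fan's theorem [5] gives $\max\inf=\inf\max$. Hence the first and third terms of (6) are equal. The second lies between them. Q.E.D.

Changing the sign and exchanging the variables, we obtain:

**COROLLARY 5.2.** *Let $D$ be compact, and let $f$ be bounded and admissible on $C\times D$, with every $f(x,\cdot)$ l.s.c. Then*

$$\min_{\nu\in\mathfrak N(D)}\ \sup_{\mu\in\mathfrak N(C)}K(\mu,\nu)=\sup_{\mu\in\mathfrak N(C)}\ \min_{\nu\in\mathfrak N(D)}K(\mu,\nu)=\sup_{\mu\in\mathfrak N_0(C)}\ \min_{y\in D}K(\mu,y).\tag{7}$$

*Remark 5.3.* The equality of the extreme terms of (6) is a classical result of Peck–Dulmage type [14]. The new point is that $K$ is well defined and that arbitrary Radon strategies on $D$ do not change the value. Glicksberg [9] assumed joint semicontinuity on compact metric spaces; Theorem 5.1 and Corollary 5.2 show that separate semicontinuity suffices, without metrizability. For compact $C$ and $D$, the case of types (u) in $x$ and (l) in $y$ is due to Mertens [13]. Thus a bounded game on compact spaces has a value under three of the four combinations of separate semicontinuity. The fourth fails (Example 7.4).

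## VI. Application to Infinite Systems of Inequalities

We recall König's condition, as stated in [15]:

(K1) $\exists\theta\in\,]0,1[\ \ \forall y_1,y_2\in D\ \ \forall\varepsilon>0\ \ \exists y_3\in D\ \ \forall x\in C$
$$f(x,y_3)\leqslant\theta f(x,y_1)+(1-\theta)f(x,y_2)+\varepsilon.$$

**THEOREM 6.1.** *Under the assumptions of Theorem 5.1, the following are equivalent:*

(i) $\exists\nu\in\mathfrak N(D)\ \ \forall x\in C\ \ \int_Df(x,y)\,d\nu(y)<0$;

(ii) *the same holds with some $\nu\in\mathfrak N_0(D)$;*

(iii) $\forall\mu\in\mathfrak N(C)\ \ \exists y\in D\ \ \int_Cf(x,y)\,d\mu(x)<0$.

*If (K1) holds, they are also equivalent to*

(iv) $\exists y\in D\ \ \forall x\in C\ \ f(x,y)<0$.

*Proof.* The maxima in (6) are attained, so each of (i), (ii), (iii) says that the value (6) is negative. Under (K1), the equivalence of (iii) and (iv) for compact $C$ and bounded u.s.c. $f(\cdot,y)$ is [15, Theorem 4.2]. Q.E.D.

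**THEOREM 6.2.** *Under the assumptions of Corollary 5.2, the following are equivalent:*

(i) $\exists\nu\in\mathfrak N(D)\ \ \forall x\in C\ \ \int_Df(x,y)\,d\nu(y)\leqslant0$;

(ii) $\forall\mu\in\mathfrak N(C)\ \ \exists y\in D\ \ \int_Cf(x,y)\,d\mu(x)\leqslant0$;

(iii) *the condition in* (ii) *holds for every $\mu\in\mathfrak N_0(C)$.*

*Proof.* Each assertion says that the value (7) is nonpositive. Q.E.D.

Now let $f_0$ be a bounded function on $D$, of the type that $f$ has in $y$. Consider the program

$$\text{minimize }\int_Df_0\,d\nu\quad\text{subject to}\quad\nu\in\mathfrak N(D),\quad K(x,\nu)\leqslant0\ \text{ for all }x\in C.\tag{P}$$

**PROPOSITION 6.3.** *Suppose that the assumptions of Theorem 5.1 and condition* (i) *of Theorem 6.1 hold. Then the value $\gamma$ of* (P) *satisfies*

$$\gamma=\max_\mu\ \inf_{y\in D}\Big(f_0(y)+\int_Cf(x,y)\,d\mu(x)\Big),$$

*where $\mu$ ranges over the finite nonnegative Radon measures on $C$.*

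*Proof.* Integrate the expression in parentheses against a feasible $\nu$. By (5), its infimum is at most $\int f_0\,d\nu$. Hence that infimum is at most $\gamma$.

For the converse we proceed as in [15, Proposition 6.10]. Adjoin to $C$ an isolated point $x_0$, with $f(x_0,\cdot)=f_0-\gamma$. The enlarged system fails condition (i) of Theorem 6.1, hence also (iii). So there is a probability $\mu+s\delta_{x_0}$, with $\mu$ carried by $C$, such that

$$\int_Cf(x,y)\,d\mu(x)+s(f_0(y)-\gamma)\geqslant0\qquad\text{for all }y\in D.$$

The original system satisfies (iii), so $s>0$. The measure $\mu/s$ attains $\gamma$. Q.E.D.

## VII. Counterexamples

**EXAMPLE 7.1** (nil sets cannot be replaced by null sets). Sierpiński [16] constructed a Lebesgue nonmeasurable plane set having at most two points on each line. Its characteristic function, restricted to a suitable unit square, is separately u.s.c. and nonmeasurable.

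**EXAMPLE 7.2** (under the continuum hypothesis, the second Baire class is too large). This is a variant of [17]. Write $[0,1]=\{t_\alpha:\alpha<\omega_1\}$ without repetitions. Choose a compact set $E_\alpha\subset[0,1]$ of Lebesgue measure $1/2$ which misses $\{t_\beta:\beta\leqslant\alpha\}$, and put $f(x,t_\alpha)=1_{E_\alpha}(x)$.

Every $f(\cdot,y)$ is u.s.c., with integral $1/2$. Every $f(x,\cdot)$ is the characteristic function of a countable set, so it is of Baire class at most two and has integral $0$. The iterated integrals differ. Moreover $f-1/4$ satisfies (i) but not (iii) in Theorem 6.1.

**EXAMPLE 7.3** (one Radon measure cannot be replaced by a $\tau$-additive one). Let $X$ be the set of subsets of $\mathbb N$. Talagrand [19] extended the coin-tossing measure to a complete probability $\mu$ on $X$ for which every nonprincipal ultrafilter has measure $1$; see also [8, Sect. 464].

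Take as open sets the sets $O\setminus N$, where $O$ is open in the Cantor topology and $\mu(N)=0$. Since the Cantor topology has a countable base, this is a Hausdorff topology in which every union of open sets agrees almost everywhere with a countable subunion. Thus $\mu$ is $\tau$-additive.

Let $Y=\beta\mathbb N\setminus\mathbb N$ and fix $\mathcal U\in Y$. Let $\nu$ be the Radon probability on $Y$ such that

$$\nu\{y:x\in y\}=\lim_{\mathcal U}\,n^{-1}|x\cap\{1,\dots,n\}|\qquad(x\in X).$$

Put $f(x,y)=1$ if $x\in y$, and $f(x,y)=0$ otherwise. This function is l.s.c. in $x$ and continuous in $y$. We have $\int f(x,y)\,d\mu(x)=1$ for every $y$. By the law of large numbers, however, $\int f(x,y)\,d\nu(y)=1/2$ for almost every $x$.

**EXAMPLE 7.4** (the fourth combination). Let $C=D=\mathbb N\cup\{\infty\}$ be the one-point compactification of $\mathbb N$. Consider the following form of the game of naming the larger integer: $f(x,y)=1$ if $y<x<\infty$ or $y=\infty$, and $f(x,y)=0$ otherwise.

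Then $f$ is l.s.c. in $x$ and u.s.c. in $y$. As the integer $n$ tends to infinity, $K(\mu,n)\to0$ for every $\mu$ and $K(n,\nu)\to1$ for every $\nu$. Hence $\sup_\mu\inf_\nu K=0$, whereas $\inf_\nu\sup_\mu K=1$.

We do not know whether Theorem 1.2 remains true when metrizability is dropped from the definition of type (b).

## References

1. E. M. Alfsen, "Compact Convex Sets and Boundary Integrals," Springer-Verlag, Berlin, 1971.
2. W. W. Bledsoe and A. P. Morse, Product measures, *Trans. Amer. Math. Soc.* **79** (1955), 173–215.
3. J. Bourgain, Decompositions in the product of a measure space and a Polish space, *Fund. Math.* **105** (1979), 61–71.
4. J. Diestel and J. J. Uhl, Jr., "Vector Measures," Amer. Math. Soc., Providence, R.I., 1977.
5. Ky Fan, Minimax theorems, *Proc. Nat. Acad. Sci. U.S.A.* **39** (1953), 42–47.
6. G. Fichtenholz, Un théorème sur l'intégration sous le signe intégrale, *Rend. Circ. Mat. Palermo* **36** (1913), 111–114.
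7. D. H. Fremlin, Pointwise compact sets of measurable functions, *Manuscripta Math.* **15** (1975), 219–242.
8. D. H. Fremlin, "Measure Theory," Vol. 4, Torres Fremlin, Colchester, 2003.
9. I. L. Glicksberg, "Minimax Theorem for Upper and Lower Semicontinuous Payoffs," Research Memorandum RM-478, RAND Corporation, 1950.
10. I. Glicksberg, Weak compactness and separate continuity, *Pacific J. Math.* **11** (1961), 205–214.
11. B. E. Johnson, Separate continuity and measurability, *Proc. Amer. Math. Soc.* **20** (1969), 420–422.
12. A. S. Kechris, "Classical Descriptive Set Theory," Springer-Verlag, New York, 1995.
13. J.-F. Mertens, The minmax theorem for u.s.c.–l.s.c. payoff functions, *Internat. J. Game Theory* **15** (1986), 237–250.
14. J. E. L. Peck and A. L. Dulmage, Games on a compact set, *Canad. J. Math.* **9** (1957), 450–458.
15. J.-Ch. Pomerol, Inequality systems and minimax theorems, *J. Math. Anal. Appl.* **103** (1984), 263–292.
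16. W. Sierpiński, Sur un problème concernant les ensembles mesurables superficiellement, *Fund. Math.* **1** (1920), 112–115.
17. W. Sierpiński, Sur les rapports entre l'existence des intégrales $\int_0^1f(x,y)\,dx$, $\int_0^1f(x,y)\,dy$ et $\int_0^1dx\int_0^1f(x,y)\,dy$, *Fund. Math.* **1** (1920), 142–147.
18. W. Sierpiński, Fonctions additives non complètement additives et fonctions non mesurables, *Fund. Math.* **30** (1938), 96–99.
19. M. Talagrand, Compacts de fonctions mesurables et filtres non mesurables, *Studia Math.* **67** (1980), 13–43.
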